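# Conjugate Regularizer for Minimax Online Prediction of Varying Bernoulli Process without Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the online prediction of a varying Bernoulli process, with the regret measured against an offline prediction that is regularized for smoothness. Under a quadratic regularizer, minimax strategies have been derived for the squared loss and for a quadratic approximation of the logistic loss. We keep the exact logistic loss and ask which regularizers are conjugate to it, in the sense that the offline problem can be propagated by one real number. We prove that there is exactly one family: the Rényi divergences of order $n>1$ between consecutive distributions, weighted by $n-1$. For this family we obtain the offline prediction in closed form and the exact minimax strategy. The minimax regret per trial is

$$\frac1{2n}-\frac1{2\sqrt3\,n^2}+\Theta\big(n^{-2-1/\sqrt3}\big).$$

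For long horizons and large $n$, the minimax strategy adds $\frac12+\frac1{2\sqrt3}\approx0.789$ to the discounted counts, in place of the $\frac12$ known from stationary sources. Since the new regularizer lies below the quadratic one, we also obtain constant-time predictors for the quadratic regularizer whose regret bound per trial is smaller than the known bound for exact Bayesian prediction.

**Keywords:** online prediction, varying Bernoulli process, minimax strategy, conjugacy, Rényi divergence

## 1. Introduction

In a nonstationary environment, an online prediction is naturally compared with an offline prediction that may change over time but pays for its changes. Koolen et al. (2015) solved the resulting minimax problem for the squared loss with a quadratic regularizer. Konagayoshi and Watanabe (2019) attributed this solvability to an analogue of Gaussian conjugacy, which the logistic loss lacks. They restored it by replacing the loss with the quadratic bound of Jaakkola and Jordan (2000), and obtained a regret of order $T/\sqrt\lambda$ for horizon $T$ and regularization coefficient $\lambda$. The replacement also raises the loss of the offline prediction, so their guarantee does not transfer to the original regret. For the exact loss, Kakade et al. (2005) bounded the regret of Bayesian prediction with a Gaussian prior, whose posterior has no closed form. Baby and Wang (2021) obtained dynamic regret rates for exp-concave losses that are optimal up to logarithmic factors, and Zhang et al. (2026) did so for the log-loss with unbounded gradients. Practical coders, on the other hand, simply discount old observations. Examples are the discounted Krichevsky–Trofimov (KT) estimator (Krichevsky and Trofimov, 1981; Sunehag et al., 2012) and probability smoothing, whose redundancy against piecewise stationary sources was bounded by Mattern (2017). In statistics, such recursions are obtained by discounting the posterior (Smith, 1979) or the log-likelihood (Donker van Heel and Shephard, 2025). In these works the discounting is a premise of the method.

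In this study, we keep the loss and ask what regularizer plays the role for it that the quadratic regularizer plays for the squared loss. To our knowledge, this question has not been posed. We show that a conjugate regularizer exists and is unique up to one parameter. No linear recursion is assumed: exponential discounting is forced by the requirement that one number summarize the past. The result is in the spirit of the characterization of conjugate priors by Diaconis and Ylvisaker (1979), but it concerns the cost of moving between parameters. We then solve the offline and minimax problems for this regularizer and determine the limiting form of the minimax prediction. We evaluate the minimax regret up to the exact order of its third term and attain this accuracy with an explicit constant-time rule. Finally, we return to the quadratic regularizer and compare our bound with that of Bayesian prediction. The regret bounds are proved in Appendix A and the limiting form in Appendix B.

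## 2. Settings

### 2.1. Definition

On trial $t$, the learner predicts a logit $a_t\in\mathbb R$ and observes $x_t\in\{0,1\}$. Let $\psi(a)=\ln(1+e^a)$ and $\sigma=\psi'$. The predicted probability of $x_t=1$ is $\theta_t=\sigma(a_t)$, and the loss is

$$E(x,a)=-\ln p(x|a)=\psi(a)-xa .$$

We use the last expression for all $x\in[0,1]$. For $m\in(0,1)$, the function $E(m,\cdot)$ is minimized at $\sigma^{-1}(m)$, where it equals the binary entropy $H(m)$. The KL divergence between $p(\cdot|\mu)$ and $p(\cdot|a)$ and its derivative are

$$D(\mu,a)=E(\sigma(\mu),a)-H(\sigma(\mu)),\qquad \partial_\mu D(\mu,a)=\psi''(\mu)(\mu-a).$$

### 2.2. Regret

For a regularizer $P$ on $\mathbb R^T$, the regret is

$$R=\sum_{t=1}^TE(x_t,a_t)-L^*,\qquad L^*=\min_{\hat{\boldsymbol a}}\Big\{\sum_{t=1}^TE(x_t,\hat a_t)+P(\hat{\boldsymbol a})\Big\},\tag{1}$$

and the minimax regret is $R^*=\min_{a_1}\max_{x_1}\cdots\min_{a_T}\max_{x_T}R$. Konagayoshi and Watanabe (2019) used

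$$P^{\rm quad}_\lambda(\hat{\boldsymbol a})=\lambda\sum_{t=1}^{T+1}(\hat a_t-\hat a_{t-1})^2=\lambda\hat{\boldsymbol a}^{\rm T}\boldsymbol K\hat{\boldsymbol a},\qquad \hat a_0=\hat a_{T+1}=0.\tag{2}$$

We allow the squared increment to be replaced by any *transition cost*, that is, any function $c:\mathbb R^2\to[0,\infty)$ with $c(a,a)=0$. Dynamic programming solves the offline problem by propagating the least cost of arriving at each logit. In the quadratic case, a family of parabolas indexed by the minimizer is closed under this propagation. We take this property as the meaning of conjugacy.

**Definition 1** *A transition cost $c$ is conjugate to $E$ if there is a real-analytic $U:\mathbb R^2\to[0,\infty)$, vanishing exactly on the diagonal, with the following property. For every $\mu\in\mathbb R$ and $x\in[0,1]$, there are numbers $F=F(\mu,x)$ and $G=G(\mu,x)$ such that*

$$\min_a\{U(\mu,a)+E(x,a)+c(a,b)\}=U(F,b)+G\qquad\text{for all }b\in\mathbb R,\tag{3}$$

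*where the minimum is attained.*

No regularity of $c$, $F$ or $G$ is assumed. The definition admits fractional inputs such as observed frequencies, while the prediction game remains binary.

## 3. Method

### 3.1. Derivation of the Regularizer

For a real number $n>1$, we write $N=n-1$ and $\gamma=N/n$ throughout, and define

$$c_n(a,b)=\psi(na-Nb)-n\psi(a)+N\psi(b)=\ln\sum_{x=0}^1p(x|a)^n\,p(x|b)^{1-n}.\tag{4}$$

This is $N$ times the Rényi divergence of order $n$ (Nielsen and Nock, 2011). Replacing $\psi(a)$ by $a^2/2$ in the middle expression gives the quadratic cost $nN(a-b)^2/2$.

The identity in the next lemma underlies the variational formula for the Rényi divergence (van Erven and Harremoës, 2014). The upper bound is known in differential privacy (Cesar and Rogers, 2021).

**Lemma 1** *For all $a,b\in\mathbb R$ and $m\in[0,1]$,*

$$nE(m,a)+c_n(a,b)=NE(m,b)+E(m,na-Nb),\tag{5}$$

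$$0\le c_n(a,b)\le \frac{nN}{8}(a-b)^2.\tag{6}$$

**Proof** Let $v=na-Nb$. Both sides of Eq. (5) equal $\psi(v)+N\psi(b)-nma$. Since $a=(1-\gamma)v+\gamma b$, the quantity $c_n/n=(1-\gamma)\psi(v)+\gamma\psi(b)-\psi(a)$ is a Jensen gap. Because $0\le\psi''\le1/4$, it lies between $0$ and $\gamma(1-\gamma)(v-b)^2/8=N(a-b)^2/8$. ■

**Theorem 1** *A transition cost is conjugate to $E$ if and only if it equals $c_n$ for some $n>1$. In that case $U=ND$ and $\sigma(F)=\gamma\sigma(\mu)+(1-\gamma)x$.*

**Proof** For sufficiency, let $m=\sigma(\mu)$ and $m'=\gamma m+(1-\gamma)x$. Then $ND(\mu,a)+E(x,a)=nE(m',a)-NH(m)$. By Eq. (5), adding $c_n(a,b)$ and minimizing over $a$ gives $ND(\sigma^{-1}(m'),b)+nH(m')-NH(m)$, which has the form of Eq. (3).

We prove necessity in three steps.

(i) We first identify $F$ and $G$. Let $W(a)=U(\mu,a)+E(x,a)$. Choosing $a=b$ in Eq. (3) gives $W(b)\ge U(F,b)+G$ for all $b$. A minimizer $a$ in Eq. (3) for $b=F$ has $W(a)\le G$, so $U(F,a)=0$ and $a=F$. Hence $F$ is the unique minimizer of $W$, and $G=W(F)$. In particular, $F(\mu,\sigma(\mu))=\mu$ and $G(\mu,\sigma(\mu))=H(\sigma(\mu))$.

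Put $\kappa(\mu)=\partial_a^2U(\mu,\mu)\ge0$. The gradient of $U$ vanishes on the diagonal, so $\partial_\mu\partial_aU(\mu,\mu)=-\kappa(\mu)$. We have $E(x,F)\le G\le E(x,\mu)$, and $E(x,\cdot)$ is strictly convex. Thus $F$ is continuous at every point $(\mu,\sigma(\mu))$. At such a point, $W''(F)=\kappa(\mu)+\psi''(\mu)>0$. The implicit function theorem for $W'(F)=0$ shows that $F$ and $G$ are differentiable there, with

$$\partial_xF=\frac1{\kappa+\psi''},\qquad\partial_\mu F=\frac\kappa{\kappa+\psi''},\qquad\partial_xG=-\mu,\qquad\partial_\mu G=0.$$

(ii) Next we determine $U$ from $\kappa$. Fix $\mu$ and $b$, and let $a^*$ be a minimizer in Eq. (3) for $x=\sigma(\mu)$. The function

$$(z,x)\mapsto U(z,a^*)+E(x,a^*)+c(a^*,b)-U(F(z,x),b)-G(z,x)\tag{7}$$

is nonnegative and vanishes at $(\mu,\sigma(\mu))$. Setting its two partial derivatives to zero gives

$$\mu-a^*=\frac{\partial_\mu U(\mu,b)}{\kappa(\mu)+\psi''(\mu)},\qquad\partial_\mu U(\mu,a^*)=\kappa(\mu)(\mu-a^*).\tag{8}$$

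If $\partial_\mu U(\mu,\cdot)$ is not constant, then $a^*$ covers an interval as $b$ varies, and analyticity yields

$$\partial_\mu U(\mu,a)=\kappa(\mu)(\mu-a)\qquad\text{for all }a.\tag{9}$$

If it is constant, then it is zero and $\kappa(\mu)=0$, so Eq. (9) holds again. Therefore $U(\mu,a)=\int_a^\mu\kappa(z)(z-a)\,dz$, and $\kappa$ is not identically zero.

(iii) Finally we determine $\kappa$ and $c$. Take an open interval on which $\kappa>0$, and put $q=\psi''/\kappa$ there. For $\mu$ in this interval and any $a\in\mathbb R$, let $b=a-q(\mu)(\mu-a)$. Eqs. (8) and (9) give $a^*=a$. The restriction of Eq. (7) to $x=\sigma(z)$ is

$$J(z)=U(z,a)+D(z,a)+c(a,b)-U(z,b).$$

It is nonnegative, vanishes at $\mu$, and satisfies $J'(z)=\kappa(z)\{b-a+q(z)(z-a)\}$. Hence

$$0\le J''(\mu)=\kappa(\mu)\{q(\mu)+q'(\mu)(\mu-a)\}.$$

Since $a$ is arbitrary, $q'(\mu)=0$. Thus $\kappa=N\psi''$ on the interval for a constant $N>0$, and on all of $\mathbb R$ by analyticity. It follows that $U=ND$ and $q=1/N$ everywhere. Given any $a$ and $b$, take $n=N+1$ and $\mu=na-Nb$. Then $J(\mu)=0$ reads $c(a,b)=ND(\mu,b)-nD(\mu,a)$. This equals $c_n(a,b)$ by Eq. (5) with $m=\sigma(\mu)$. ■

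Since $c_n$ grows at most linearly, no quadratic cost is conjugate to $E$. In the rest of Section 3, we use Eq. (1) with the conjugate regularizer

$$P_n(\hat{\boldsymbol a})=ND(0,\hat a_1)+\sum_{t=1}^{T-1}c_n(\hat a_t,\hat a_{t+1}).$$

### 3.2. Offline Prediction and its Loss

Define the smoothed frequencies by

$$m_0=\tfrac12,\qquad m_t=\gamma m_{t-1}+(1-\gamma)x_t.$$

The offline prediction is obtained by applying the same smoothing backward in time to their logits.

**Theorem 2** *The optimal offline prediction and its loss are*

$$\hat a_T=\sigma^{-1}(m_T),\qquad\hat a_t=\gamma\hat a_{t+1}+(1-\gamma)\sigma^{-1}(m_t),$$

$$L^*=\sum_{t=1}^T\{nH(m_t)-NH(m_{t-1})\}.\tag{10}$$

**Proof** We have $ND(0,a)=NE(m_0,a)-NH(m_0)$ and $NE(m_{t-1},a)+E(x_t,a)=nE(m_t,a)$. Applying the latter identity and Eq. (5) alternately, we rewrite the objective in Eq. (1) as

$$\sum_{t=1}^{T-1}E(m_t,n\hat a_t-N\hat a_{t+1})+nE(m_T,\hat a_T)-NH(m_0).$$

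The $T$ second arguments are an invertible linear transform of $\hat{\boldsymbol a}$, so each can be set to its optimal value $\sigma^{-1}(m_t)$. This gives the recursion. The minimum is $\sum_{t<T}H(m_t)+nH(m_T)-NH(m_0)$, which equals Eq. (10). ■

### 3.3. Regret at One Time Point

To a state $m\in[0,1]$ we attach the discounted counts $k=Nm$ and $l=N(1-m)$. The next state is $m^+=(k+1)/n$ after observing 1 and $m^-=k/n$ after observing 0. Let

$$I(k)=\frac{(k+1)^{k+1}}{e\,k^k},\qquad I(0)=\frac1e .$$

These weights also occur in the last-step minimax algorithm for a stationary source (Takimoto and Warmuth, 2000). We have

$$NH(m)=N\ln N-k\ln k-l\ln l,\qquad nH(m^+)=n\ln n-(k+1)\ln(k+1)-l\ln l,$$

and similarly for $m^-$. Thus, with $m=m_{t-1}$, the $t$th term of Eq. (10) is

$$\ln\frac{I(N)}{I(k)}\ \text{ if }x_t=1,\qquad\ln\frac{I(N)}{I(l)}\ \text{ if }x_t=0.\tag{11}$$

For a function $f$ on $[0,1]$, define the operator $S$ and, if $f$ is positive, the prediction rule $a[f]$ by

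$$(Sf)(m)=\frac{I(k)f(m^+)+I(l)f(m^-)}n,\qquad a[f](m)=\ln\frac{I(k)f(m^+)}{I(l)f(m^-)}.$$

This rule assigns probability $I(k)f(m^+)/\{n(Sf)(m)\}$ to the outcome 1. By Eq. (11), the prediction $a_t=a[f](m_{t-1})$ satisfies, for either outcome,

$$E(x_t,a_t)-\{nH(m_t)-NH(m_{t-1})\}=\rho_++\ln\frac{(Sf)(m_{t-1})}{f(m_t)},\tag{12}$$

where

$$\rho_+=\ln\frac n{I(N)}=1+N\ln\gamma=\sum_{j\ge1}\frac1{j(j+1)n^j}.\tag{13}$$

### 3.4. Derivation of Online Prediction Method

Let $Z_0=1$ and $Z_j=SZ_{j-1}$. We apply the equalizer argument of Shtarkov (1987).

**Theorem 3** *The unique minimax strategy and the minimax regret are*

$$a_t=a[Z_{T-t}](m_{t-1}),\qquad R^*=T\rho_++\ln Z_T(\tfrac12).$$

*In particular, the minimax strategy depends on the past data only through $m_{t-1}$.*

**Proof** The sum of Eq. (12) with $f=Z_{T-t}$ telescopes, so this strategy has the stated regret on every sequence. Every strategy defines a distribution on $\{0,1\}^T$, and its cumulative loss is the negative logarithm of that distribution. A different strategy gives a smaller probability to some sequence, and hence has a larger regret on it. ■

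### 3.5. Simplification of Online Prediction Formula for Long Horizons

Since $I(k)\approx k+\frac12$, the last-step rule $a[1]$ is close to the discounted KT estimator

$$\theta_t=\frac{k+\frac12}{k+l+1}.\tag{14}$$

For a stationary source, adding $\frac12$ is asymptotically minimax after a modification near the boundary (Xie and Barron, 2000). For the varying process the constant is different. Let

$$\beta=\frac1{2\sqrt3}.$$

**Theorem 4** *For $n\ge2$, the minimax probability $\sigma(a[Z_j](m))$ converges uniformly to a limit $\theta_n^*(m)$ as the number $j$ of remaining trials tends to infinity. As $n\to\infty$,*

$$\theta_n^*(m)=\frac{k+\frac12+\beta}{k+l+1+2\beta}+o\Big(\frac1n\Big)$$

*uniformly for $m$ in compact subsets of $(0,1)$.*

The proof is given in Appendix B. At any fixed $m\ne\frac12$, changing the added constant changes the prediction by order $1/n$, so the theorem determines the constant. The number $\frac12+\beta$ is the larger root of the second Bernoulli polynomial, and is known as an optimal shift in Stirling's formula (Mortici, 2009).

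### 3.6. Evaluation of Upper and Lower Bounds of Regret

Define

$$\Lambda=\gamma^{2\beta}\Big(1+\frac{2\beta}n\Big)=1-\frac{\beta(2\beta+1)}{n^2}+O(n^{-3}),$$

$$\rho_-=\rho_++\ln\Lambda=\frac1{2n}-\frac\beta{n^2}+O(n^{-3}).$$

**Theorem 5** *For all $n>1$ and $T\ge1$,*

$$T\rho_-\le R^*\le T\rho_+,$$

*and the rule in Eq. (14) has regret at most $T\rho_+$. Moreover, there are absolute constants $n_0,C>0$ such that, for $n\ge n_0$ and all $T$,*

$$C^{-1}Tn^{-2-2\beta}\le R^*-T\rho_-\le C\,Tn^{-2-2\beta}+\ln n.\tag{15}$$

*The rule $a[f]$ with the elementary function $f$ of Eq. (21) achieves this upper bound. It does not depend on $T$ and takes constant time per trial.*

The proof is given in Appendix A. The limit of $R^*/T$ exists for $n\ge2$ by Appendix B, and therefore

$$\lim_{T\to\infty}\frac{R^*}T=\frac1{2n}-\frac1{2\sqrt3\,n^2}+\Theta\big(n^{-2-1/\sqrt3}\big).$$

The discounted KT estimator misses the second term. On the alternating sequence we have $k,l=n/2+O(1)$. By Eqs. (11), (13) and (17), its regret per trial there is $\rho_+-1/(6n^2)+O(n^{-3})=1/(2n)+O(n^{-3})$.

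## 4. Comparison with Bayesian Prediction under the Quadratic Regularizer

Our upper bounds also apply to the unapproximated regret of Konagayoshi and Watanabe (2019).

**Corollary 1** *Given $\lambda>0$, choose $n>1$ with $n(n-1)=8\lambda$. For every strategy and every sequence, the regret under $P_\lambda^{\rm quad}$ is at most the regret under $P_n$. In particular, under $P_\lambda^{\rm quad}$ and the exact logistic loss, the rule in Eq. (14) satisfies*

$$R\le T\rho_+<\frac T{4\sqrt{2\lambda}} .$$

**Proof** Eq. (6) and $ND(0,a)\le Na^2/8\le\lambda a^2$ give $P_n\le P^{\rm quad}_\lambda$, which proves the first claim. Put $\nu=-\ln\gamma$. Comparing Eq. (13) with $\nu/2=\sum_{j\ge1}1/(2jn^j)$ gives $\rho_+<\nu/2$. Finally, $\nu/2<\sinh(\nu/2)=1/(2\sqrt{nN})=1/(4\sqrt{2\lambda})$. ■

The order $T/\sqrt\lambda$ itself already follows from Kakade et al. (2005). For exact Bayesian prediction with the prior proportional to $\exp(-P^{\rm quad}_\lambda)$, their bound is

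$$\frac12\ln\det\Big(\boldsymbol I+\frac{\boldsymbol K^{-1}}{8\lambda}\Big)=\frac12\ln\frac{\sinh((T+1)\nu)}{(T+1)\sinh\nu},$$

where we used $\cosh\nu=1+1/(16\lambda)$. Per trial, this tends to $\nu/2$ as $T\to\infty$. Thus Eq. (14), which stores one number, has a strictly smaller long-run bound for every $\lambda$. For large $\lambda$, the three long-run bounds share the leading term $1/(2n)$ and differ in the next one (Table 1).

| Method | Stored state | Coefficient of $n^{-2}$ |
|---|---|---|
| Exact Bayesian prediction | posterior density | $1/4$ |
| Discounted KT, Eq. (14) | one number | $1/6$ |
| Proposed rule, Eq. (21) | one number | $-1/(2\sqrt3)$ |

Table 1: Second terms of the upper bounds on the regret per trial under $P_\lambda^{\rm quad}$.

The table compares guarantees. Our lower bounds and minimax optimality concern $P_n$ only.

## 5. Conclusion

We showed that the Rényi divergence is the only transition cost conjugate to the logistic loss in the sense of Definition 1. With this regularizer, the offline prediction consists of two passes of exponential smoothing, and the exact minimax strategy has a scalar state. We determined two terms of the minimax regret and the order of the third, and found that the minimax pseudo-count tends to $\frac12+\frac1{2\sqrt3}$. The uniqueness proof uses fractional inputs and the analyticity of $U$. Classifying the costs that remain without these assumptions and choosing $n$ online are left for future work.

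## Appendix A. Upper and Lower Bounds of Minimax Regret

We prove Theorem 5 by constructing functions $f$ for which $Sf$ is slightly below or above a multiple of $f$. The constants $C_0,C_1,\ldots$ are positive and absolute.

### A.1. Preliminaries

Alzer and Berg (2002) proved that, for $k>0$,

$$(k+1)\Big\{e-\Big(1+\frac1k\Big)^k\Big\}=\frac e2+\frac1\pi\int_0^1\frac{s^s(1-s)^{1-s}\sin\pi s}{k+s}\,ds.$$

Equivalently, for a function $\omega$ that is positive on $(0,1)$,

$$I(k)=k+\frac12-\int_0^1\frac{\omega(s)}{k+s}\,ds.\tag{16}$$

In particular, $k+\frac12-I(k)$ is positive and decreasing. The definition of $I$ gives $I(k)\ge\max\{k,(k+1)/e\}$ and $I(k)=k+\frac12-\frac1{24k}+O(k^{-2})$. Since $\beta^2=1/12$, we have, uniformly for $k\ge1$ and $|s|\le1$,

$$I(k)\Big(1+\frac1k\Big)^s=k+\frac12+s+\frac{s^2-\beta^2}{2k}+O(k^{-2}).\tag{17}$$

Let $u=u(m)=Nm(1-m)=kl/N$. Then

$$u\le\min\{k,l\}\le2u,\qquad u\le N/4,\qquad|u(m^\pm)-u(m)|\le1,$$

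and $u(m^+)=\gamma^2(k+1)l/N$, $u(m^-)=\gamma^2k(l+1)/N$. For $u\ge1$, Eq. (17) and $1/k+1/l=1/u$ give

$$Su^s=u^s\gamma^{2s}\Big\{1+\frac{2s}n+\frac{s^2-\beta^2}{2nu}+O\Big(\frac1{nu^2}\Big)\Big\}.$$

We have $\gamma^{2s}(1+2s/n)=1-s(2s+1)/n^2+O(n^{-3})$. Both $n^{-3}$ and $1/(n^2u)$ are $O(1/(nu^2))$. Hence, for $u\ge1$ and $|s|\le1$,

$$\Big|Su^s-\Lambda u^s-u^s\Big\{\frac{s^2-\beta^2}{2nu}+\frac{d_s}{n^2}\Big\}\Big|\le\frac{C_0u^s}{nu^2},\tag{18}$$

where $d_s=\beta(2\beta+1)-s(2s+1)$. We will use the values

$$d_\beta=0,\qquad d_{-\beta}=2\beta,\qquad d_{-1/2}>0,\qquad d_{1-\beta}=-3(1-2\beta).$$

For $s=\beta$, the error has a definite sign in every state.

**Lemma 2** *For all $n>1$, it holds that $Su^\beta\ge\Lambda u^\beta$ on $[0,1]$. For $n\ge2$,*

$$Su^\beta\ge\Lambda u^\beta+\frac{C_1}n(1+u)^{\beta-2}.\tag{19}$$

**Proof** For $k>0$, let $\Delta(k)=\ln I(k)+\beta\ln(1+1/k)-\ln(k+\frac12+\beta)$. Using $\beta^2=1/12$, we obtain

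$$\begin{aligned}\Delta''(k)&=-\frac1{k(k+1)}+\frac{\beta(2k+1)}{k^2(k+1)^2}+\frac1{(k+\frac12+\beta)^2}\\&=\frac{\beta(2k+1)/3+1/12}{k^2(k+1)^2(k+\frac12+\beta)^2}\ \ge\ \frac\beta{3(k+1)^5}.\end{aligned}$$

Both $\Delta$ and $\Delta'$ vanish at infinity, so $\Delta(k)\ge\beta/\{36(k+1)^3\}$. Together with $I(k)\ge(k+1)/e$, this yields

$$I(k)(k+1)^\beta-k^\beta\big(k+\tfrac12+\beta\big)=I(k)(k+1)^\beta(1-e^{-\Delta(k)})\ge C_2(k+1)^{\beta-2}.\tag{20}$$

The resulting inequality extends to $k=0$ by continuity. Apply it to both terms of

$$Su^\beta=\frac{\gamma^{2\beta}}{nN^\beta}\big\{I(k)(k+1)^\beta l^\beta+I(l)(l+1)^\beta k^\beta\big\}.$$

The main terms add up to $\Lambda u^\beta$. By symmetry, assume $k\le l$. The remainder is at least $C_2\gamma^{2\beta}(l/N)^\beta(k+1)^{\beta-2}/n$, where $l/N\ge\frac12$ and $k\le2u$. For $n\ge2$ we also have $\gamma\ge\frac12$, which gives Eq. (19). ■

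### A.2. Upper Bound

By Eq. (11), the rule in Eq. (14) has regret $\rho_++\ln\{I(k)/(k+\frac12)\}\le\rho_+$ at a time point with outcome 1. The same holds with $l$ for outcome 0. This proves the bound $T\rho_+$.

For Eq. (15), let $u_0$ be an absolute constant chosen below, put $w=u/u_0$, and define

$$f=\Phi(\max\{w,1\}),\qquad\Phi(w)=w^\beta+3w^{-\beta}-w^{-1/2}-\frac{9u_0}nw^{1-\beta}.\tag{21}$$

The sum of the first three terms of $\Phi$ has derivative $\frac12-2\beta<0$ at $w=1$, and the last term is decreasing. We can therefore fix $u_0\ge\max\{2,96C_0\}$ so that $\Phi$ decreases on $[1-1/u_0,1+1/u_0]$ for every $n$. Let $n\ge4u_0+1$. Since $9u/n\le9/4$, states with $w\ge1$ satisfy $\frac34w^\beta\le\Phi\le4w^\beta$. Thus $\frac34\le f\le4n^\beta$ in every state.

(i) Suppose $u\ge u_0$. Both next states have $w\ge1-1/u_0$, where $f\le\Phi$. The absolute values of the four terms of $\Phi$ at the current state add up to at most $8w^\beta$. Applying Eq. (18) to each term gives

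$$Sf-\Lambda f\le\frac{w^{-\beta}}{n^2}\Big\{6\beta-\frac92(1-2\beta)\Big\}+\frac1{nu}\Big\{\frac{8C_0}{u_0}w^{\beta-1}-\frac{w^{-1/2}}{12}\Big\}+\frac{12u_0}{n^3}w^{1-\beta}.$$

The first brace equals $15\beta-\frac92<0$. The second is nonpositive by the choice of $u_0$. Since $w\le n$, the last term is at most $12u_0n^{-2-2\beta}w^\beta\le16u_0n^{-2-2\beta}f$.

(ii) Suppose $u<u_0$, so that $f=\Phi(1)$. Both next states have $w\le1+1/u_0$, where $f\le\Phi(1)$. Since $\min\{k,l\}\le2u_0$, Eq. (16) gives $I(k)+I(l)\le n-C_3$. Hence $Sf\le(1-C_3/n)f\le\Lambda f$ for large $n$.

In both cases, $Sf\le(\Lambda+16u_0n^{-2-2\beta})f$. Summing Eq. (12), we find that the rule $a[f]$ has regret at most

$$T\rho_++T\ln\big(\Lambda+16u_0n^{-2-2\beta}\big)+\ln\frac{16n^\beta}3 .$$

For large $n$, this proves the upper bound in Eq. (15).

### A.3. Lower Bound

Suppose that $0\le g\le g(\frac12)$, that $g(\frac12)>0$, and that $Sg\ge\tau g$ for some $\tau>0$. Since $S$ is linear and preserves order,

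$$Z_T(\tfrac12)\ge\frac{(S^Tg)(\frac12)}{g(\frac12)}\ge\tau^T.\tag{22}$$

Taking $g=u^\beta$ and using Lemma 2 and Theorem 3 proves $R^*\ge T\rho_-$.

To improve this, let $\chi=\max\{u,1\}^{-\beta}$. We claim that, for large $n$,

$$S\chi\ge\Lambda\chi+\frac{2\beta}{n^2}\chi-\frac{C_4}n(1+u)^{\beta-2}.\tag{23}$$

If $u\ge2$, then $\chi=u^{-\beta}$ at the current state and at both next states, and Eq. (23) follows from Eq. (18). If $u<2$, assume $k\le l$ by symmetry, so that $k\le4$. Then $I(l)\ge l\ge n-5$ and $u(m^-)\le u(1+1/l)$. Keeping only the outcome 0 gives

$$S\chi\ge(1-5/n)(1+1/l)^{-\beta}\chi\ge\chi-O(1/n).$$

This implies Eq. (23) because $\Lambda\le1$.

Put $\delta=\min\{1,C_1/C_4\}$ and $g=u^\beta+\delta\chi$. This function is nondecreasing in $u$, so it is largest at $m=\frac12$. Eqs. (19) and (23), together with $\chi\ge n^{-\beta}$ and $g\le2n^\beta$, give

$$Sg\ge\Lambda g+\frac{2\beta\delta}{n^2}\chi\ge\big(\Lambda+\beta\delta n^{-2-2\beta}\big)g .$$

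The lower bound in Eq. (15) now follows from Eq. (22).

## Appendix B. Limiting Form of Minimax Prediction

We use the following form of the Ruelle operator theorem (Fan and Lau, 1999). Consider finitely many contractions with positive Hölder continuous weights, and let $S$ be the associated weighted sum of composition operators. Then there is $r>0$ such that $r^{-j}S^j1$ converges, uniformly on the attractor, to a positive eigenfunction with eigenvalue $r$.

For $n\ge2$, the contractions $m\mapsto m^\pm$ have attractor $[0,1]$, and the weights $I(k)/n$ and $I(l)/n$ are positive and Hölder continuous. Denote the eigenvalue by $r_n$ and the eigenfunction by $h_n$, normalized by $h_n(\frac12)=1$. The first claim of Theorem 4 follows with $\theta_n^*=\sigma(a[h_n])$. Moreover, $R^*/T\to\rho_++\ln r_n$, so Theorem 5 gives

$$r_n=1-\frac{\beta(2\beta+1)}{n^2}+o(n^{-2}).\tag{24}$$

### B.1. Concavity

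**Lemma 3** *Every $Z_j$, and hence $h_n$, is concave and symmetric about $\frac12$.*

**Proof** Differentiating Eq. (16) gives

$$I'(k)\ge1,\qquad I''(k)\le-\frac{2\{I'(k)-1\}}{k+1}\le0.\tag{25}$$

Each $Z_j$ is positive and continuous on $[0,1]$ and smooth on $(0,1)$, and $S$ preserves symmetry. Suppose that $Z=Z_j$ is concave, and regard $nSZ=I(k)Z(m^+)+I(l)Z(m^-)$ as a function of $k$. By symmetry, it suffices to consider $0<k\le l$. Dropping the nonpositive terms that contain $Z''$ or $I''(l)$, and using $Z'(m^-)\ge Z'(m^+)$, we obtain

$$\frac{d^2(nSZ)}{dk^2}\le I''(k)Z(m^+)+\frac2n\{I'(k)-I'(l)\}Z'(m^+).$$

Here $0\le I'(k)-I'(l)\le I'(k)-1$. Concavity and positivity give $Z'(m^+)\le Z(m^+)/m^+=nZ(m^+)/(k+1)$. The right-hand side is therefore nonpositive by Eq. (25), and the lemma follows by induction. ■

### B.2. Limit of the Eigenfunction

By Lemma 3, the functions $h_n$ are concave with values in $[0,1]$. Every sequence $n\to\infty$ thus has a subsequence along which $h_n$ converges locally uniformly on $(0,1)$. Its limit $h$ is symmetric and satisfies $h(\frac12)=1$.

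Let $\varphi$ be smooth with compact support in $(0,1)$. For large $n$, a change of variables gives $\int\varphi\,Sh_n\,dm=\int h_n\,S^\dagger\varphi\,dm$, where

$$S^\dagger\varphi(m)=\frac{I(nm-1)}N\varphi\Big(m-\frac{1-m}N\Big)+\frac{I(n(1-m)-1)}N\varphi\Big(m+\frac mN\Big)$$

and a term is read as zero outside the support of its $\varphi$ factor. On compact subsets of $(0,1)$, Eq. (17) gives

$$\frac{I(nm-1)}N=m+\frac{m-\frac12}N-\frac1{24n^2m}+O(n^{-3}),$$

and likewise with $1-m$ in place of $m$. Taylor expansion of $\varphi$ then yields $S^\dagger\varphi=\varphi+n^{-2}\mathcal A\varphi+O(n^{-3})$ uniformly, where

$$\mathcal A\varphi=\frac12\{m(1-m)\varphi'\}'-\frac{\varphi}{24\,m(1-m)}.$$

From $Sh_n=r_nh_n$ and Eq. (24), we obtain

$$\int h\,\mathcal A\varphi\,dm=-\beta(2\beta+1)\int h\varphi\,dm .$$

The operator $\mathcal A$ is formally self-adjoint, with smooth coefficients and a nonvanishing leading coefficient on $(0,1)$. Hence $h$ is a classical solution of $\mathcal Ah=-\beta(2\beta+1)h$, with $h(\frac12)=1$ and $h'(\frac12)=0$. Direct differentiation, using $\beta^2/2=1/24$, shows that

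$$h(m)=\{4m(1-m)\}^\beta$$

solves this initial value problem. The solution is unique, so $h_n\to h$ without passing to a subsequence.

Since the $h_n$ are concave and $h$ is continuously differentiable, $n\{h_n(m^+)-h_n(m^-)\}\to h'(m)$ locally uniformly. Therefore

$$a[h_n](m)=\ln\frac{k+\frac12}{l+\frac12}+\frac\beta n\Big(\frac1m-\frac1{1-m}\Big)+o\Big(\frac1n\Big)=\ln\frac{k+\frac12+\beta}{l+\frac12+\beta}+o\Big(\frac1n\Big).$$

Applying $\sigma$ completes the proof of Theorem 4. ■
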